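# Point Containment in the Integer Hull: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Althaus, Eisenbrand, Funke and Mehlhorn showed that membership in the integer hull of a rational polyhedron with $m$ constraints of $\varphi$ bits each can be decided and certified with $O(m+\varphi)$ arithmetic operations in the plane, and with an expected $O(m+\varphi^2\log m)$ operations in every fixed dimension. We give a simpler proof of the same bounds, starting from the same integer programming algorithms. In the plane we solve at most six integer programs. In dimension $d$ we find arbitrary containing simplices for $2^d+1$ small relaxations and combine them by Doignon's theorem. The argument needs no canonical simplex, no minimal faces and no LP-type formulation.

## 1 Introduction

Let $P=\{x\in\mathbb R^d\mid Ax\le b\}$ be a rational polyhedron and let $P_I=\operatorname{conv}(P\cap\mathbb Z^d)$ be its *integer hull*. The *point containment problem* asks whether a given $x^*\in\mathbb Q^d$ lies in $P_I$. The answer must come with a certificate.

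- For "yes", it is a simplex, possibly of lower dimension, that contains $x^*$ and has its vertices in $P\cap\mathbb Z^d$.
- For "no", it is a halfspace $\{x\mid c^Tx\ge c^Tx^*\}$ that contains no integer point of $P$. We identify the halfspace with $c$. We allow $c=0$, which says that $P_I$ is empty and any halfspace will do.

Suppose that there are $m\ge2$ constraints, and that each of them and $x^*$ has size (binary encoding length) $O(\varphi)$. Time counts arithmetic operations on rationals of size $O(\varphi)$ and operations on indices. Constants may depend on $d$. We prove the following theorem of Althaus, Eisenbrand, Funke and Mehlhorn [1].

**THEOREM 1.1.** *The point containment problem, certificate included, has a deterministic $O(m+\varphi)$ time algorithm for $d=2$, and an algorithm with expected time $O(m+\varphi^2\log m)$ for every fixed $d\ge3$.*

Our main tools are four published results, all for fixed $d$.

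**(IP)** An integer program with $d$ variables and $n\ge2$ constraints, with data of size $O(\varphi)$, can be solved in expected time $O(n+\varphi\log n)$ [7]. For $d=2$, deterministic time $O(n+\varphi)$ suffices [8].

**(LP)** A linear program with $d$ variables and $n$ constraints can be solved in deterministic time $O(n)$, with an optimal basis and hence an optimal dual solution if these exist [16, 3].

**(D)** *Doignon's theorem* [6]. Given finitely many convex sets in $\mathbb R^d$, if every $2^d$ or fewer of them share an integer point, then all of them do.

**(E)** *The ellipsoid method* [9, Theorem 3.2.1 and its proof]. Given $\ell$, the method makes $O(\ell)$ queries $c_i\in\mathbb Q^d$ of size $O(\ell)$, spending time $O(\ell)$ on each. If every $c_i$ is answered with a nonzero vector $g_i$ of size $O(\ell)$, then at the end $\{c\mid \|c\|_2\le1,\ g_i^Tc\le g_i^Tc_i\text{ for all }i\}$ has volume at most $2^{-\ell}$.

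Like [1], we work with bounded polyhedra: in Sections 3 and 4 the constraints include an upper and a lower bound on each variable. Section 5 removes this assumption. We never assume that $P_I$ is full-dimensional.

## 2 Related work

McCormick, Smallwood and Spieksma [15] solved the planar problem in time $O(m\varphi+\varphi^2)$. In fixed dimension, (E) and (IP) give expected time $O(m\varphi+\varphi^2\log m)$, as noted in [1]. We prove this known bound in Lemma 4.1.

To replace $m\varphi$ by $m$, the proof in [1] formulates an LP-type problem [14], which requires a canonical solution for every set of constraints. It builds a canonical simplex from lexicographic minima, ray shooting and minimal faces of integer hulls. It then orders these simplices, proves monotonicity and locality, and bounds the size of a basis by Scarf's form [17] of (D). We replace all of this by Lemma 4.2, which accepts arbitrary simplices.

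Our loop of sampling and adding violated constraints is Clarkson's [4], but we stop it after a fixed number of rounds, whether or not it has found a solution. Lemma 4.3 is the usual $\varepsilon$-net estimate [11]. The idea of combining partial solutions that fail on disjoint sets of constraints goes back to Radon's proof of Helly's theorem. The closest algorithmic use that we know is the projection step of Bousquet, Hanneke, Moran and Zhivotovskiy [2] in learning theory.

In the plane we keep the outline of [1], which finds one tangent from $x^*$ and then makes one feasibility test. There the tangent comes from Harvey's integer hull algorithm [10]. We get it from (IP) alone, using one step of Dinkelbach's method [5] and a reflection argument in the spirit of Hayes and Larman [12].

## 3 An algorithm for the plane

If $x^*\notin P$, a violated constraint certifies "no". If $x^*$ is an integer point of $P$, it certifies "yes". Otherwise move the origin to $x^*$. The integer points become $L=\mathbb Z^2-x^*$, and $0\in P\setminus L$. Put $S=P\cap L$.

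1. Find $u\in S$. If there is none, return $c=0$.

2. Let $p$ be the last point of $P$ on the ray from $0$ in direction $-u$. Choose a constraint $a^Tx\le\beta$ that is tight at $p$ and has $a^Tu<0$. Find $v\in S$ maximizing $a^Tv$. If $a^Tv<0$, return $c=a$.

3. Use the coordinates $s=a^Tx$ and $t=\pm\det(u,x)$, with the sign chosen so that $t(v)\ge0$. Thus $u$ lies on the negative $s$-axis. Find a point $y\in S$ of smallest polar angle in $[0,2\pi)$. If this angle is $0$, return the segment $\operatorname{conv}(u,y)$.

4. Now use the coordinates $(\alpha,\gamma)$ given by $x=\alpha u+\gamma y$. If some $z\in S$ has $\alpha\le0$ and $\gamma\le0$, return $\operatorname{conv}(u,y,z)$. Otherwise return the halfplane $D^2\alpha+\gamma\le0$. Here $D=2^{O(\varphi)}$ is an integer such that $D\alpha\in\mathbb Z$ and $|\gamma|<D$ on $S$. Cramer's rule and the variable bounds provide such a $D$.

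Only the last answer needs an argument. In Step 4 the angle of $y$ lies in $(0,\pi/2]$. Points with $\alpha<0\le\gamma$ have a smaller angle, so none of them is in $S$. If $z$ does not exist, then every point of $S$ has either $\alpha\ge1/D$, or $\alpha=0$ and $\gamma>0$. In both cases $D^2\alpha+\gamma>0$, as required.

It remains to find $y$. If $t(v)=0$ or $s(v)=0$, take $y=v$; in the second case no point of $S$ has $s>0$. Otherwise rescale the axes so that $v=(1,1)$, and let
$$\Delta=\{(s,t)\mid 0\le t\le s\le1\}.$$
The vertex $(1,0)$ lies between $0$ and $p$, so $\Delta\subseteq P$. Since $s\le1$ on $S$, every point of $S$ whose angle is at most that of $v$ lies in $\Delta$. So we need a point of $L\cap\Delta$ of smallest *slope* $t/s$.

**LEMMA 3.1.** *Among the points of $L\cap\Delta$, let $z_0$ minimize $t$, let $z_1$ minimize $t$ subject to $s\ge1/2$, and let $z_2$ minimize $t-\tau s$, where $\tau$ is the slope of $z_1$. Then $z_0$ or $z_2$ has the smallest slope.*

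*Proof.* Let $z=(s,t)$ have the smallest slope $\sigma\in[0,1]$. Let $z'=(s',t')$ be $z_0$ if $s\le1/2$, and $z_2$ otherwise. Suppose that $t'>\sigma s'$. We claim that
$$t'\le2t\quad\text{and}\quad s'\ge2s-1.$$
This is immediate if $s\le1/2$. If $s>1/2$, then $\tau\le2t(z_1)\le2t$, and comparing $z'$ with $z_1$ gives $t'\le\tau s'\le2t$. Comparing $z'$ with $z$ gives $(\sigma-\tau)s'<t'-\tau s'\le(\sigma-\tau)s$. As $\sigma\le\tau$, this forces $s'>s\ge2s-1$.

By the claim, the reflected point $(s'',t'')=2z-z'\in L$ satisfies $s''\le1$ and $0\le t''<\sigma s''$. So it lies in $\Delta$ and has slope below $\sigma$, a contradiction. ∎

The algorithm solves at most six integer programs, for $u,v,z_0,z_1,z_2$ and $z$, all with data of size $O(\varphi)$. One pass over the constraints finds $p$ and $a$. By (IP), the time is $O(m+\varphi)$.

## 4 Point containment in any fixed dimension

We start from the known, slower algorithm, whose details are in Section 4.1.

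**LEMMA 4.1.** *There is a procedure* **Basic** *that solves the point containment problem in expected time $O(n\varphi+\varphi^2\log n)$, for any polytope that obeys the variable bounds and is given by $n$ constraints of size $O(\varphi)$.*

For a set $G$ of constraints, let $P(G)\supseteq P$ be the polyhedron that they define. The following procedure calls **Basic** at most $2^d+2$ times.

**SampleAndCombine**$(P,x^*)$

1. Draw $r=\lceil\sqrt{m\ln m}\,\rceil$ constraints uniformly and independently. Let $G$ consist of these and the variable bounds.

2. For $j=0,\dots,2^d$, call **Basic**$(P(G),x^*)$. If it returns a halfspace, return that halfspace and stop. Otherwise let $T_j$ be the simplex it returns, and add to $G$ every constraint violated by a vertex of $T_j$.

3. Return **Basic**$(Q,x^*)$, where
$$Q=\bigcap_{i=0}^{2^d}C_i,\qquad C_i=\operatorname{conv}\Big(\bigcup_{j\ne i}T_j\Big).$$

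A halfspace returned in Step 2 is a certificate for $P$, because $P\subseteq P(G)$. The next lemma shows that Step 3 always returns a simplex, and that this simplex is a certificate for $P$.

**LEMMA 4.2.** *In Step 3 we have $Q\subseteq P$, and every halfspace containing $x^*$ contains an integer point of $Q$.*

*Proof.* Once a simplex violates a constraint, that constraint is in $G$ and all later simplices satisfy it. So each constraint of $P$ is violated by at most one $T_j$. It therefore holds on some $C_i$, and hence on $Q$.

Let $h$ be a halfspace containing $x^*$. Since $x^*\in T_j$, some vertex of $T_j$ lies in $h$. This integer point belongs to $C_i\cap h$ for all $i\ne j$. Thus any $2^d$ of the $2^d+1$ convex sets $C_i\cap h$ share an integer point. By (D), their intersection $Q\cap h$ contains one. ∎

### 4.1 Details of the basic procedure

*Proof of Lemma 4.1.* Run (E) with $\ell=\kappa\varphi$, for a large constant $\kappa$. On the query $c_i$, use (IP) to find an integer point $z_i$ of the polytope with $c_i^Tz_i\ge c_i^Tx^*$. If there is none, return $c_i$. If $z_i=x^*$, return $\{x^*\}$. Otherwise answer with $g_i=z_i-x^*$.

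Suppose that (E) runs to its end. Since $g_i^Tc_i\ge0$, the set
$$Y=\{c\mid \|c\|_2\le1,\ g_i^Tc\le0\text{ for all }i\}$$
has volume at most $2^{-\ell}$. We claim that $x^*$ is in the convex hull of the $z_i$. If not, the system
$$g_i^Tc\le-1\quad\text{for all }i\tag{1}$$
is solvable. The $z_i$ obey the variable bounds, so the $g_i$ have size $O(\varphi)$, independently of $\kappa$. By Cramer's rule there is a number $W=2^{O(\varphi)}\ge1$, also independent of $\kappa$, that bounds the norms of all $g_i$ and of some solution $\bar c$ of (1). Every $c$ within distance $1/W$ of $\bar c$ has norm at most $2W$ and satisfies $g_i^Tc\le0$ for all $i$. After scaling, $Y$ contains a ball of radius $1/(2W^2)$. For large $\kappa$ this contradicts the volume bound.

Now go through the $z_i$ and discard each one whose removal leaves $x^*$ in the convex hull. Each test applies (LP) to a subsystem of (1). By Carathéodory's theorem, the remaining minimal set spans a simplex, which we return.

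There are $O(\varphi)$ integer programs, each of expected cost $O(n+\varphi\log n)$. The ellipsoid steps and the linear programs cost $O(\varphi^2)$ in total. ∎

### 4.2 The size of the subproblems

Let $k$ be the largest number of constraints violated by a point of $\mathbb R^d$ that satisfies the sample of Step 1, with $k=0$ if there is no such point.

**LEMMA 4.3.** *The expected value of $k$ is $O(r)$.*

*Proof.* The set of constraints violated by a point depends only on the face containing it in the arrangement of the constraint hyperplanes. There are $O(m^d)$ faces [13, Section 6.1]. The sample misses a given set of more than $(d+1)r$ constraints with probability at most
$$\big(1-(d+1)r/m\big)^r\le e^{-(d+1)r^2/m}\le m^{-(d+1)}.$$
Hence $k>(d+1)r$ has probability $O(1/m)$. Since $k\le m$ always, the lemma follows. ∎

Every vertex of every $T_j$ satisfies the sample. So each round adds at most $(d+1)k$ constraints, and $|G|=O(r+k)$ throughout. Given the sample, Step 2 therefore takes expected time
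$$O\big(m+(r+k)\varphi+\varphi^2\log m\big).$$
Each $C_i$ is the convex hull of $O(1)$ integer points within the variable bounds. So a description of $Q$ by $O(1)$ constraints of size $O(\varphi)$ can be found in constant time, and Step 3 costs $O(\varphi^2)$.

Finally, average over the sample using Lemma 4.3, and note that
$$r\varphi=O\Big(\sqrt{m\cdot\varphi^2\log m}\Big)=O(m+\varphi^2\log m).$$
The total expected time is $O(m+\varphi^2\log m)$.

## 5 Unbounded polyhedra

Let $P$ now be arbitrary, and put $K=\{y\mid Ay\le0\}$. By [18, Theorem 17.1], there is an explicit integer $M=2^{O(\varphi)}$ such that
$$P_I\subseteq\operatorname{conv}(V)+K,\qquad V=\{z\in P\cap\mathbb Z^d\mid\|z-x^*\|_\infty\le M\}.$$
By Cramer's rule, we may also take $M$ so large that each vertex of $K\cap[-1,1]^d$ has a common denominator of at most $M$.

Run the algorithm on $P'=P\cap\{x\mid\|x-x^*\|_\infty\le3M\}$. If it returns a simplex, we are done. If it returns a vector $c$, use (LP) to compute
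$$\eta=\max\{c^Ty\mid y\in K\cap[-1,1]^d\}.$$
The dual solution gives $c=c'+e$, where $c'$ is a nonnegative combination of the rows of $A$ and $\|e\|_1=\eta$. We return $c'$.

To check this answer, let $y$ be an optimal vertex, and choose an integer $q\in[M,2M]$ such that $qy$ is integral. For $z\in V$, the point $z+qy$ is an integer point of $P'$. Hence
$$c'^T(z-x^*)\le c^T(z-x^*)+M\eta\le c^T(z+qy-x^*)<0.$$
Since $c'$ is nonpositive on $K$, we get $c'^Tx<c'^Tx^*$ on all of $P_I$. The extra work is deterministic and takes time $O(m+\varphi)$. Theorem 1.1 is proved. ∎

## References

[1] E. Althaus, F. Eisenbrand, S. Funke, and K. Mehlhorn. Point containment in the integer hull of a polyhedron. In *Proc. 15th ACM-SIAM Symposium on Discrete Algorithms*, pages 929–933, 2004.

[2] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *Proc. 33rd Conference on Learning Theory*, 2020. arXiv:2005.11818.

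[3] B. Chazelle and J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *J. Algorithms*, 21:579–597, 1996.

[4] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42:488–499, 1995.

[5] W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13:492–498, 1967.

[6] J.-P. Doignon. Convexity in cristallographical lattices. *J. Geometry*, 3:71–85, 1973.

[7] F. Eisenbrand. Fast integer programming in fixed dimension. In *Proc. 11th European Symposium on Algorithms*, pages 196–207, 2003.

[8] F. Eisenbrand and S. Laue. A linear algorithm for integer programming in the plane. *Math. Programming*, 102:249–259, 2005.

[9] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[10] W. Harvey. Computing two-dimensional integer hulls. *SIAM J. Comput.*, 28:2285–2299, 1999.

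[11] D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, 2:127–151, 1987.

[12] A. C. Hayes and D. G. Larman. The vertices of the knapsack polytope. *Discrete Appl. Math.*, 6:135–138, 1983.

[13] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[14] J. Matoušek, M. Sharir, and E. Welzl. A subexponential bound for linear programming. *Algorithmica*, 16:498–516, 1996.

[15] S. T. McCormick, S. R. Smallwood, and F. C. R. Spieksma. A polynomial algorithm for multiprocessor scheduling with two job lengths. *Math. Oper. Res.*, 26:31–49, 2001.

[16] N. Megiddo. Linear programming in linear time when the dimension is fixed. *J. ACM*, 31:114–127, 1984.

[17] H. E. Scarf. An observation on the structure of production sets with indivisibilities. *Proc. Nat. Acad. Sci. U.S.A.*, 74:3637–3641, 1977.

[18] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
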